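# The Deterministic Complexity of Hierarchical Variational Inequalities at High Accuracy: Cyclic Implicit Iteration Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monotone variational inequality over the common fixed points of $N$ nonexpansive mappings in the unit ball of a Hilbert space, with an operator bounded by one on the ball. The mappings are accessed through implicit steps of weight at least $a$, where $a=1$ means explicit evaluation. We give a cyclic implicit scheme that makes every fixed point residual at most $\varepsilon$ and the variational gap at most $\delta$ in $O\big((aN\varepsilon^{-2}+N^{3/2}\varepsilon^{-1})\log(2/\delta)\big)$ steps, using one resolvent of the operator per cycle. It needs no error bound, no strong monotonicity, and no hypothesis on the iterates. Our main result is that the leading term cannot be improved beyond logarithmic factors. In infinite dimension, for $N\ge2$, $a\ge\varepsilon$, and $\varepsilon,\delta$ below explicit thresholds depending on $N$, every deterministic method needs $\Omega(aN\varepsilon^{-2}/\log^9N)$ steps, even for a linear inverse-strongly monotone operator.

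## 1. Introduction

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$. Let $T_1,\dots,T_N:H\to H$ be nonexpansive, and let $A:H\to H$ be monotone and hemicontinuous. We assume that

$$C:=\mathbb B\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)\neq\emptyset,\qquad \|Ax\|\le1\quad\forall x\in\mathbb B. \tag{1.1}$$

Other balls and other bounds on $A$ reduce to (1.1) by translation and scaling. The *hierarchical variational inequality problem* asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. Its solution set is written $\mathrm{VI}(C,A)$.

For strongly monotone Lipschitz operators, such problems are solved by Yamada's hybrid steepest-descent method [1]. For the common fixed point problem, Xu and Ori [2] proposed the cyclic implicit iteration

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n,\qquad T_n:=T_{n\bmod N}. \tag{1.2}$$

Ceng, Ansari, Wong, and Yao [3] inserted summable steps $-\beta_nAx_n$ and a further perturbation into (1.2), with $A$ inverse-strongly monotone and $0<a\le\alpha_n\le b<1$. Their sequence converges weakly to a common fixed point. This point solves the variational inequality provided that

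$$\|x_n-T_n(x_n-\beta_nAx_n)\|=o(\beta_n). \tag{1.3}$$

Condition (1.3) cannot be checked in advance, and it gives no rate.

This leaves three questions. How many steps does the problem require when nothing like (1.3) is assumed? How much is gained by making the steps implicit? Is anything lost by visiting the mappings cyclically, instead of concentrating on those that appear to matter? To make them precise, call $x\in\mathbb B$ an *$(\varepsilon,\delta)$-solution* if

$$\max_{1\le i\le N}\|x-T_ix\|\le\varepsilon,\qquad \sup_{y\in C}\langle Ax,x-y\rangle\le\delta. \tag{1.4}$$

For one mapping and $A=0$, the optimal number of evaluations has order $1/\varepsilon$ [4, 5]. For hierarchical monotone problems, iterative regularization gives rates in which the accuracies of the two levels are traded against each other, and stronger conclusions under sharpness or Attouch–Czarnecki conditions; see [6–8]. For convex bilevel minimization, nearly optimal rates follow from bisection on the objective value [9], but a monotone operator has no objective value. Lower bounds in terms of the number of components are known for finite sums [10, 11] and for maxima of convex functions [12]. They do not determine the complexity of (1.4), where the mappings are promised to have a common fixed point.

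In this paper, we answer the three questions for deterministic methods at high accuracy. Let $\mathcal Q$ be the least worst-case number of implicit steps, with weights in $[a,1]$, needed to find an $(\varepsilon,\delta)$-solution (Definition 2.3). Suppose that $\dim H=\infty$, $N\ge2$, and

$$\varepsilon\le N^{-40\max\{1,\lceil\log_2\log_2N\rceil\}},\qquad \delta\le N^{-15},\qquad \sqrt N\,\varepsilon\le a\le1. \tag{1.5}$$

We prove that

$$\frac{2^{-27}}{(\log_2N)^9}\cdot\frac{aN}{\varepsilon^2}\ \le\ \mathcal Q\ \le\ 2^{17}\log_2\frac{12}{\delta}\cdot\frac{aN}{\varepsilon^2}. \tag{1.6}$$

The upper bound is attained by a cyclic scheme. Thus, in the range (1.5) and up to logarithmic factors, implicit steps save exactly the factor $a$, and no deterministic adaptive choice of mappings improves on the cyclic order.

The scheme combines three known ideas: resolvent splitting on a ring [13, 14], Halpern's iteration [4], and Morozov's discrepancy principle [15]. The lower bound is the main contribution. It uses a resisting oracle in the sense of Nemirovsky and Yudin [16]. Its delay lines are cascades of elementary lossless sections, a device related to Potapov's factorization [17].

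## 2. Preliminaries

We write $P_K$ and $\mathcal N_K$ for the metric projection and the normal cone of a closed convex set $K$, and $t_+=\max\{t,0\}$. The vector representing a continuous linear functional $f$ is $\nabla f$. When two points or two computations are compared, $\Delta$ denotes the difference of corresponding quantities.

An operator $A$ is *$\nu$-inverse-strongly monotone* if $\langle\Delta Ax,\Delta x\rangle\ge\nu\|\Delta Ax\|^2$. If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse-strongly monotone and demiclosed [18].

**Proposition 2.1** (see [18, 19]). *Let $K\subseteq H$ be nonempty, closed, and convex, and let $F:K\to H$ be monotone and hemicontinuous. For all $u\in H$ and $\lambda\ge0$, there is a unique $x\in K$ such that*

$$u-x-\lambda Fx\in\mathcal N_K(x). \tag{2.1}$$

*The mapping $u\mapsto x$ is nonexpansive.*

**Lemma 2.2** (see [4]). *Let $\Psi$ be a nonexpansive self-map of a Hilbert space with a fixed point $z^*$. If $z^0=0$ and $z^{j+1}=\frac{j+1}{j+2}\Psi z^j$, then $\|z^j-\Psi z^j\|\le2\|z^*\|/(j+1)$.*

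**Definition 2.3.** Fix $N$ and $a,\varepsilon,\delta\in(0,1]$.

* A *$T$-step* chooses $i$, $u\in H$, and $\alpha\in[a,1]$. It receives $p$ and $T_ip$, where $p$ is the unique solution of
$$p=\alpha u+(1-\alpha)T_ip. \tag{2.2}$$
For $\alpha=1$, this is an evaluation of $T_i$.
* An *$A$-step* chooses $u\in H$ and $\beta\ge0$. It receives $Au$ and the unique solution of $x=P_{\mathbb B}(u-\beta Ax)$.

A *deterministic method* chooses each step, and finally its output, as an arbitrary function of the earlier answers. Its total number of steps must be bounded over all problems satisfying (1.1). Its *cost* is the largest number of $T$-steps that it takes; $A$-steps are free. The number $\mathcal Q$ is the least cost of a method that always returns an $(\varepsilon,\delta)$-solution.

## 3. An Iterative Scheme and Convergence Results

Fix $\theta\in(0,1]$, and put $\Lambda=\frac1a-\frac34\ge\frac1{4a}$. Given $\beta\ge0$ and $z=(s,v_1,\dots,v_N)\in H^{N+1}$, a *sweep* computes

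$$\begin{aligned}
u_0&=s+v_1, & x_0&=P_{\mathbb B}(u_0-\beta Ax_0), & v_{N+1}&=x_0-s,\\
u_i&=x_{i-1}+v_{i+1}-v_i,\quad & p_i&=au_i+(1-a)T_ip_i,\quad & x_i&=\tfrac34p_i+\tfrac14T_ip_i,
\end{aligned} \tag{3.1}$$

for $i=1,\dots,N$. It takes one $A$-step and $N$ $T$-steps, in cyclic order. Put

$$b_i=p_i-T_ip_i,\qquad D=(x_N-x_0,\ x_1-x_0,\ x_2-x_1,\dots,x_N-x_{N-1}),$$

$$\Psi_\beta z=\frac{z+D}{1+\theta},\qquad e=\Big(\|z\|^2+\frac{\Lambda}{2\theta}\sum_{i=1}^N\|b_i\|^2\Big)^{1/2}.$$

We call the sweep *balanced* if $\|D-\theta z\|\le\theta$.

**Lemma 3.1.**

(a) *$\Psi_\beta$ is a contraction. The sweep at its fixed point $z_\beta$ is balanced.*

(b) *Every balanced sweep satisfies $\beta\langle Ax_0,x_0-y\rangle\le\frac\theta2(6-e^2)$ for all $y\in C$.*

(c) *Two balanced sweeps with $|\Delta\beta|\le\theta$ satisfy $|\Delta e|<3$.*

*Proof.* Put $g_i=u_i-x_i$. Substituting the formulas for $u_i$ and $v_{N+1}$ gives the algebraic identity

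$$\sum_{i=0}^N\langle g_i,x_i\rangle=-\langle z,D\rangle-\tfrac12\|D\|^2. \tag{3.2}$$

Since $g_i$ and $D$ are linear in $(z,x_0,\dots,x_N)$, it also holds for differences. By (3.1), we have $g_0\in\beta Ax_0+\mathcal N_{\mathbb B}(x_0)$, and $g_i=\Lambda b_i$ for $i\ge1$. Moreover,

$$\langle\Delta b_i,\Delta x_i\rangle=\langle\Delta b_i,\Delta p_i\rangle-\tfrac14\|\Delta b_i\|^2\ge\tfrac14\|\Delta b_i\|^2.$$

Monotonicity and (1.1) give $\langle\Delta g_0,\Delta x_0\rangle\ge-2|\Delta\beta|$. Hence any two sweeps satisfy

$$\frac\Lambda4\sum_i\|\Delta b_i\|^2+\langle\Delta z,\Delta D\rangle+\tfrac12\|\Delta D\|^2\le2|\Delta\beta|. \tag{3.3}$$

For $\Delta\beta=0$, this shows that $z\mapsto z+D$ is nonexpansive. At $z_\beta$ we have $D=\theta z_\beta$, so (a) follows.

Let $y\in C$. The data $z'=(y,0,\dots,0)$ and $x_i'=p_i'=y$ have $g_i'=0$, $b_i'=0$, and $D'=0$. Applying (3.2) to the differences, we obtain

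$$\beta\langle Ax_0,x_0-y\rangle+\frac\Lambda4\sum_i\|b_i\|^2\le-\langle z-z',D\rangle\le-\theta\|z\|^2+2\theta\|z\|+\theta\le-\frac\theta2\|z\|^2+3\theta.$$

This is (b). In the situation of (c), inequality (3.3) yields

$$\frac\Lambda4\sum_i\|\Delta b_i\|^2+\theta\|\Delta z\|^2\le2\theta\|\Delta z\|+2\theta\le\frac\theta2\|\Delta z\|^2+4\theta.$$

By the triangle inequality, $|\Delta e|^2\le8$. □

We can now describe the method. To *test* a number $\beta$, put $K=\lceil24/\theta\rceil$ and perform the sweeps at

$$z^0=0,\qquad z^{j+1}=\frac{j+1}{j+2}\Psi_\beta z^j,\qquad 0\le j\le K-2. \tag{3.4}$$

Call $\beta$ *low* if the last sweep is balanced and has $e<3$. Otherwise call it *high*.

**Algorithm 3.2.** Put $\beta_-=0$ and $\beta_+=3\theta/\delta$, and test $\beta_+$. If it is high, repeat the following until $\beta_+-\beta_-\le\theta$: test the midpoint, and let it replace $\beta_-$ if it is low and $\beta_+$ if it is high. In either case, return the point $x_0$ from the last sweep of the test of $\beta_+$.

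**Theorem 3.3.** *Assume (1.1), and let $a,\varepsilon,\delta\in(0,1]$. With $\theta=2^{-12}\min\{\varepsilon^2/a,\ \varepsilon/\sqrt N\}$, Algorithm 3.2 returns an $(\varepsilon,\delta)$-solution at cost at most*

$$2^{17}\max\Big\{\frac{aN}{\varepsilon^2},\ \frac{N^{3/2}}{\varepsilon}\Big\}\log_2\frac{12}\delta .$$

*Proof.* By Lemma 2.2, the last sweep of a test satisfies

$$\|D-\theta z\|=(1+\theta)\|\Psi_\beta z-z\|\le\theta\|z_\beta\|/6.$$

It is therefore balanced whenever $\|z_\beta\|\le6$. By Lemma 3.1(b), every balanced sweep with $\beta=0$ has $e\le\sqrt6$. Applying this first at the fixed point and then to the test shows that $0$ is low.

If the initial $\beta_+$ is low, the returned sweep is balanced and has $e<3$. Lemma 3.1(b) then bounds the gap in (1.4) by $3\theta/\beta_+=\delta$.

Otherwise the algorithm ends with $\beta_-$ low, $\beta_+$ high, and $0<\beta_+-\beta_-\le\theta$. Lemma 3.1(c), applied to the last sweep for $\beta_-$ and the sweep at $z_{\beta_+}$, gives $\|z_{\beta_+}\|\le6$. So the returned sweep is balanced. It has $e\ge3$ because $\beta_+$ is high, and $e\le6$ by Lemma 3.1(c). By Lemma 3.1(b), the gap is negative.

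In both cases, $\sum_i\|b_i\|^2\le288a\theta$ and $\|D\|\le7\theta$. Thus $\|x_i-x_0\|\le7\sqrt N\theta$, and

$$\|x_0-T_ix_0\|\le\|b_i\|+2\|x_0-p_i\|\le\tfrac32\|b_i\|+14\sqrt N\theta. \tag{3.5}$$

The right side is at most $26\sqrt{a\theta}+14\sqrt N\theta\le\varepsilon$. Finally, there are at most $\log_2(12/\delta)$ tests, each with at most $25/\theta$ sweeps. □

The next corollary concerns the operators considered in [3] and needs no condition such as (1.3).

**Corollary 3.4.** *Assume (1.1), let $A$ be $\nu$-inverse-strongly monotone, and put $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)$. Suppose that $\mathbb B$ contains some $x^*\in\mathrm{VI}(\mathcal F,A)$. Let $x_n$ be the outputs of Algorithm 3.2 for $\varepsilon_n,\delta_n\to0$. Then $Ax_n\to Ax^*$ strongly, and every weak cluster point of $\{x_n\}$ lies in $\mathrm{VI}(\mathcal F,A)$.*

*Proof.* By demiclosedness, all weak cluster points lie in $\mathcal F$. Hence $\liminf\langle Ax^*,x_n-x^*\rangle\ge0$. Also,

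$$\nu\|Ax_n-Ax^*\|^2+\langle Ax^*,x_n-x^*\rangle\le\langle Ax_n,x_n-x^*\rangle\le\delta_n,$$

so both terms on the left tend to zero. Since $I-\nu A$ is nonexpansive, $A$ is demiclosed. A weak cluster point $\bar x$ thus satisfies $A\bar x=Ax^*$ and $\langle Ax^*,\bar x-x^*\rangle=0$. Therefore $\langle A\bar x,y-\bar x\rangle=\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in\mathcal F$. □

*Remark 3.5.* If $T_i=P_{C_i}$, then (2.2) is solved by $p=\alpha u+(1-\alpha)P_{C_i}u$ for every $\alpha$. Taking $a=\varepsilon$, we obtain (1.4) over an intersection of closed convex sets with $O(N^{3/2}\varepsilon^{-1}\log(2/\delta))$ projections and no constraint qualification.

*Remark 3.6.* By (3.5), the root mean square of the $N$ residuals is at most $26\sqrt{a\theta/N}+14\sqrt N\theta$. If it replaces the maximum in (1.4), a larger $\theta$ gives cost $O\big((a\varepsilon^{-2}+N^{3/2}\varepsilon^{-1})\log(2/\delta)\big)$. So the factor $N$ in the lower bound below is entirely the price of satisfying *every* constraint.

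## 4. The Lower Bound

**Theorem 4.1.** *Let $\dim H=\infty$, $N\ge2$, and $\ell=\log_2N$. Let $k$ be an integer with $1\le k\le\ell$, and suppose that*

$$0<\varepsilon\le N^{-40k},\qquad0<\delta\le N^{-15},\qquad\varepsilon\le a\le1.$$

*For every deterministic method of cost*

$$Q<2^{-26}\,\frac{a\,N^{1-2^{-k}}}{\ell^9\,\varepsilon^2},$$

*there is a problem satisfying (1.1), with $A$ linear and $1$-inverse-strongly monotone, on which the output is not an $(\varepsilon,\delta)$-solution. This remains true if the gap in (1.4) is replaced by the smaller quantity $\sup_{y\in C}\langle Ay,x-y\rangle$.*

The idea is as follows. The operator $A$ leads the method through about $N^{1-2^{-k}}$ stages, and a delay line makes each stage last about $a/\varepsilon^2$ steps. The method could escape by averaging points from different stages, so at each stage we add a *gate* that rejects such averages.

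A gate must be invisible before its stage. We hide it behind a force that was already present in the earlier answers. Such forces are supplied along all branches of a tree, and the method does not have time to remove them from half of the branches.

### 4.1. Delay lines

Let $\mathcal K$ be a finite set of *channels*. Each $c\in\mathcal K$ has a weight $\kappa_c>0$ and a continuous linear functional $p_c$ on $H$, its *input*. A *line* is a finite list of *sections* $(f_s,e_s,\lambda_s)$, $1\le s\le\bar s$, where $f_s\in H$ and $e_s\in\mathbb R^{\mathcal K}$ are unit vectors and $\lambda_s>0$. It defines the following linear functions of $x\in H$:

$$d_0=\big(\sqrt{\kappa_c}\,p_c\big)_{c\in\mathcal K},\qquad
\pi_s=\frac{2\sqrt{\lambda_s}\langle d_{s-1},e_s\rangle-\langle x,f_s\rangle}{\lambda_s},\qquad
d_s=d_{s-1}-\sqrt{\lambda_s}\,\pi_se_s. \tag{4.1}$$

Its *outputs* are $p'_c=d_{\bar s}(c)/\sqrt{\kappa_c}$, and its *force* is $Rx=-\sum_s\pi_sf_s$. Since $\|d_s\|^2-\|d_{s-1}\|^2=-\pi_s\langle x,f_s\rangle$, we have

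$$\langle Rx,x\rangle=\sum_c\kappa_c\big(p_c'^{\,2}-p_c^2\big). \tag{4.2}$$

If $\langle x,f_s\rangle=2\sqrt{\lambda_s}\langle d_0,e_s\rangle$ for all $s$, then induction gives $\pi_s=0$ for all $s$. In this case $Rx=0$ and $p'_c=p_c$, and we say that the line is *at rest* at $x$.

### 4.2. A family of problems

**Parameters.** Put $n=N-1$ and $q=n^{1-2^{-k}}$. Let $M=2^L$ be the largest power of two not exceeding $\max\{1,q/2\}$. Then $q/4\le M\le N/2$ and $L\le\ell$. Put

$$\gamma=\frac1{16\ell^2},\qquad\eta=\frac\gamma{8\ell},\qquad\rho=\frac{4\varepsilon^2}{\gamma\eta}=2^{13}\ell^5\varepsilon^2,\qquad B=\frac{a}{2^{10}\ell^4\rho}.$$

The hypotheses of the theorem imply

$$Q<MB,\qquad B\ge N^k. \tag{4.3}$$

For $0\le r\le k+1$, let $m_r=n^r(q/n)^{2^r-1}$. Then $m_{r+1}/m_r=n^{1-2^{r-k}}$, and so

$$m_{r+1}=qm_r^2/n^r,\qquad1=m_0\le m_1\le\dots\le m_k=m_{k+1}\le N^k. \tag{4.4}$$

**Coordinates.** A *word* is a sequence $\sigma$ of length $|\sigma|\le k$ with letters in $\{1,\dots,n\}$. The empty word is $\emptyset$, and $\sigma i$ is $\sigma$ followed by $i$. We use linear functionals

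$$t_{jl}\quad(0\le j\le M,\ 0\le l<M),\qquad w_\sigma\quad(\sigma\text{ a word}),\qquad\zeta,$$

whose gradients have norms $2N$, $N^{k+3}$, and $1$, respectively. These gradients and all the vectors $f_s$ used below are mutually orthogonal. Put $t_{M+1,l}=0$ and $\mu_{jl}=t_{jl}-t_{j+1,l}$, and define

$$P=\Big\{x\in H:\ \mu_{jl}\ge0\ \ \forall j,l,\quad\sum_lt_{0l}=1,\quad w_\emptyset=1,\quad w_\sigma\ge0\ \ \forall\sigma,\quad\zeta\ge0\Big\}.$$

At a point of $P$, the numbers $\mu_{jl}$ form a probability measure $\mu$ on pairs $(j,l)$.

*Dyadic intervals* are $\{0,\dots,M-1\}$ and the sets obtained from it by repeated halving. For $1\le j<M$, let $W_j$ be the unique dyadic interval whose right half begins at $j$. Put

$$\xi_j=\sum_{l\in W_j}t_{jl},\qquad h_j=\sum_{l\in W_j}(t_{0l}-t_{jl}).$$

On $P$, these are the masses $\mu([j,M]\times W_j)$ and $\mu([0,j)\times W_j)$. In particular, both lie in $[0,1]$.

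**Gates.** A problem in the family is specified by a *stage* $J<M$, by words $\sigma^1,\dots,\sigma^J$ of length $k$ with distinct first letters, and by one line for each $i\le n$.

Let $\sigma^j_r$ be the prefix of $\sigma^j$ of length $r$. If $\sigma=\sigma^j_r$ with $r\ge1$, put $\tilde w_\sigma=w_\sigma-m_r\xi_j$. For all other words, put $\tilde w_\sigma=w_\sigma$. For $1\le j\le J$, define

$$g_{j1}=h_j-\tilde w_{\sigma^j_1},\qquad g_{jr}=\tilde w_{\sigma^j_{r-1}}-\tilde w_{\sigma^j_r}\quad(2\le r\le k),\qquad g_{j,k+1}=\tilde w_{\sigma^j},$$

and $G_{jr}=g_{jr}-(\eta/\varepsilon)\zeta$. Note that

$$\sum_{r=1}^{k+1}g_{jr}=h_j. \tag{4.5}$$

Let $I_i$ be the set of pairs $(j,r)$, $1\le j\le J$, such that $r=k+1$ or the $r$th letter of $\sigma^j$ is $i$. Let $\varphi(t)=\int_0^t\min\{1,s_+/\eta\}\,ds$. This function is convex and continuously differentiable, $0\le\varphi(t)\le t_+$, and $\varphi'(t)=1$ for $t\ge\eta$.

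**Channels.** All lines have the same channels: the words, and the *clocks* $j=0,\dots,M-1$. Each channel also has a *budget* $B_c$, and $B_c\ge1$ by (4.3).

| Channel | Input $p_c$ | Weight $\kappa_c$ | Budget $B_c$ |
|---|---|---|---|
| word $\sigma$ of length $r<k$ | $w_\sigma$ | $\rho/m_{r+1}$ | $qB/n^r$ |
| word $\sigma$ of length $k$ | $2w_\sigma-\tilde w_\sigma$ | $\rho/m_k$ | $qB/n^k$ |
| clock $j$ | $t_{jj}$ | $\rho$ | $B$ |

**The mappings.** For $i\le n$, let $R$ and $p'_c$ refer to the $i$th line, and define

$$\begin{aligned}
F_i={}&R+2\sum_\sigma\kappa_\sigma(p_\sigma-p'_\sigma)\nabla p_\sigma-\sum_{|\sigma|<k}\kappa_\sigma(p_\sigma-p'_\sigma-\tilde w_{\sigma i})_+\nabla\tilde w_{\sigma i}\\
&+2\rho\sum_{j<M}\big[\mu_{jj}\nabla t_{jj}+(t_{j+1,j}-p'_j)\nabla t_{j+1,j}\big]-\Big(\sqrt\rho\max_{j<M}\mu_{jj}-\zeta\Big)_+\nabla\zeta\\
&+\rho\sum_{(j,r)\in I_i}\big[\xi_j\varphi'(G_{jr})\nabla G_{jr}-\varphi(G_{jr})\nabla\xi_j\big].
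\end{aligned} \tag{4.6}$$

**Lemma 4.2.** *$F_i$ is continuous and monotone on $P$. This remains true if, for any fixed set of channels, the outputs $p'_c$ in (4.6) are replaced by zero.*

*Proof.* Continuity is clear. If $v=(d-w)_+$ for scalars $d,w$, then $(\Delta v)^2\le\Delta v(\Delta d-\Delta w)$. Hence

$$(\Delta d)^2-\Delta v\,\Delta w\ge(\Delta d)^2-\Delta d\,\Delta v+(\Delta v)^2\ge0. \tag{4.7}$$

We estimate $\langle\Delta F_i,\Delta x\rangle$. By (4.2), $R$ contributes at least $\sum_c\kappa_c[(\Delta p'_c)^2-(\Delta p_c)^2]$, whether or not some outputs are replaced by zero.

For a word $\sigma$, this contribution and the first sum in (4.6) add up to $\kappa_\sigma(\Delta p_\sigma-\Delta p'_\sigma)^2$. By (4.7), this absorbs the corresponding term of the second sum.

For a clock $j$, the contribution of $R$ and the third sum add up to

$$\rho(\Delta\mu_{jj})^2+\rho(\Delta t_{j+1,j}-\Delta p'_j)^2.$$

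Since $(\Delta\max_j\mu_{jj})^2\le\sum_j(\Delta\mu_{jj})^2$, inequality (4.7) absorbs the term containing the maximum.

Finally, let $(\xi,G)$ and $(\bar\xi,\bar G)$ be the values of $(\xi_j,G_{jr})$ at the two points. A bracket in the last sum contributes

$$\xi\big[\varphi(\bar G)-\varphi(G)-\varphi'(G)(\bar G-G)\big]+\bar\xi\big[\varphi(G)-\varphi(\bar G)-\varphi'(\bar G)(G-\bar G)\big].$$

This is nonnegative because $\varphi$ is convex and $\xi,\bar\xi\ge0$. □

By Proposition 2.1, the mappings

$$T_i=(I+F_i+\mathcal N_P)^{-1}\quad(i\le n),\qquad T_Nx=x-\zeta(x)\nabla\zeta$$

are nonexpansive. For $i\le n$, the $T$-step $(i,u,\alpha)$ amounts to solving

$$u-x-\lambda F_ix\in\mathcal N_P(x),\qquad\lambda=1/\alpha\le1/a. \tag{4.8}$$

Indeed, $p=\alpha u+(1-\alpha)x$ then satisfies $p-x\in F_ix+\mathcal N_P(x)$, so $T_ip=x$.

**The operator $A$.** Let $\phi_j(l)$ be the number of dyadic intervals, other than $\{0,\dots,M-1\}$, that contain both $j$ and $l$. In particular, $\phi_{-1}=\phi_M=0$. Put $\psi_j=\phi_j-\phi_{j-1}$, and define a skew linear operator $S$ by

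$$\langle Sy,x\rangle=\sum_{j=0}^M\sum_{l,l'<M}t_{jl}(x)\,t_{jl'}(y)\,\big(\psi_j(l')-\psi_j(l)\big). \tag{4.9}$$

It is block diagonal in $j$. Since $|\psi_j|\le L\le M/2$, we have $\|S\|\le2LM(2N)^2\le N^4$. Let

$$A=N^{-15}(I+8S).$$

Then $\|Ax\|^2\le65N^{-22}\|x\|^2\le N^{-15}\|x\|^2=\langle Ax,x\rangle$. So $A$ is $1$-inverse-strongly monotone and is bounded by one on $\mathbb B$.

### 4.3. Choosing the problem against a given method

We run the method and build the problem as we answer. Initially $J=0$, the lines are empty, and only the gradients of $\zeta$, $w_\sigma$, and $t_{0l}$ have been chosen. Functionals $t_{jl}$ that have not yet been chosen are read as zero. Each later vector is chosen orthogonal to all previously chosen vectors and to all query points submitted so far.

The *load* of a channel is $U(c)=\sum e_s(c)^2$, summed over all sections of all lines. The channel is *open* if $U(c)<B_c$, and *closed* otherwise.

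Steps involving $A$ or $T_N$ are answered from the current formulas. A $T$-step $(i,u,\alpha)$ with $i\le n$ is handled as follows.

1. Solve (4.8) with the current data, replacing the outputs of all open channels by zero. The proof of Lemma 4.2 also applies when some $t_{jl}$ are read as zero, so a solution $x$ exists.
2. Let $o\in\mathbb R^{\mathcal K}$ be the part of $d_{\bar s}(x)$, for the $i$th line, that lies on the open channels. If $o=0$, put $\hat x=x$. Otherwise choose a new unit vector $f$, append the section $(f,o/\|o\|,\lambda)$ to that line, and put $\hat x=x+\sqrt\lambda\|o\|f$. Answer with $p=\alpha u+(1-\alpha)\hat x$ and $T_ip=\hat x$.
3. If clock $J$ has just closed, increase $J$ by one and choose the gradients of the $t_{Jl}$. Choose a word $\sigma^J$ of length $k$ whose first letter is unused and all of whose prefixes, including $\emptyset$ and $\sigma^J$, are open.

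When the method stops, choose the gradients of the remaining $t_{jl}$, orthogonal also to its output. This fixes the problem.

**Lemma 4.3.** *Throughout the construction, $U(c)\le2B_c$ and $J<M$. At stage $J$, the closed clocks are $0,\dots,J-1$. The word required in step 3 always exists.*

*Proof.* Each $T$-step adds at most one to the total load, and it adds load only to open channels. Hence $U(c)\le B_c+1\le2B_c$ and $\sum_cU(c)\le Q<MB$.

At stage $J$, the clocks $j>J$ have zero input. By (4.1) and induction, every $e_s$ chosen so far vanishes on them. So the clocks close in order, and fewer than $M$ of them close.

If step 3 is reached, then $M\ge2$, and so $M\le q/2\le n/2$. Among the words of length $k$, the proportion having a closed prefix is at most

$$\sum_{\sigma\text{ closed}}n^{-|\sigma|}\le\sum_\sigma\frac{U(\sigma)}{qB}<\frac Mq\le\frac12.$$

The proportion whose first letter has been used is less than $M/n\le1/2$. □

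**Lemma 4.4.** *Every answer is correct for the final problem.*

*Proof.* Consider a query point $u$ submitted at stage $J_0$. Let $E$ be the span of the vectors chosen by then.

The claim is clear for $T_N$. For an $A$-step, the space $E+\mathbb Ru$ is invariant under the current $A$ and under $P_{\mathbb B}$, so the answer lies in it. The later blocks of (4.9) vanish on this space, so the answer remains correct.

Now consider a $T$-step with $i\le n$. The point $x$ of step 1 lies in $u+E$. If a section is appended in step 2, then at $\hat x$ it has $\pi=\|o\|/\sqrt\lambda$. It therefore removes exactly $o$ from $d_{\bar s}$. Its force, multiplied by $\lambda$, cancels $\hat x-x$. Thus $\hat x$ solves (4.8) for the current data with the true outputs, and these outputs vanish on the channels that were open in step 1. We check that this survives the three kinds of later change.

*Later sections.* For these, $\langle\hat x,f_s\rangle=0$, and $e_s$ is supported on channels that were open in step 1. Inductively $\pi_s(\hat x)=0$, so the force and the outputs at $\hat x$ do not change.

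*Later coordinates.* For $j>J_0$ we have $t_{jl}(\hat x)=0$, and for $j\ge J_0$ we have $p'_j(\hat x)=0$. So the new gradients in the third sum of (4.6) have zero coefficients. The final set $P$ contains $\hat x$ and is contained in the earlier one. Normal vectors at $\hat x$ therefore remain normal.

*Later words.* Let $j>J_0$. Since $\xi_j(\hat x)=0$, the choice of $\sigma^j$ changes none of the existing scalar coefficients at $\hat x$. It changes some gradients by multiples of $\nabla\xi_j$, and it adds terms to the last sum of (4.6). All prefixes of $\sigma^j$ were open in step 1, so their outputs vanish at $\hat x$. The total change in $F_i\hat x$ is therefore $\rho c_j\nabla\xi_j$, where

$$c_j=\sum_{\substack{r\le k\\(j,r)\in I_i}}\Big[\big(w_{\sigma^j_{r-1}}-w_{\sigma^j_r}\big)_+-\varphi(G_{jr})\Big]+\Big[2w_{\sigma^j}-\varphi(G_{j,k+1})\Big].$$

At $\hat x$ we have $\xi_j=0$, $\zeta\ge0$, and $h_j\le1=w_\emptyset$. Hence $G_{jr}\le w_{\sigma^j_{r-1}}-w_{\sigma^j_r}$ for $r\le k$, and $G_{j,k+1}\le w_{\sigma^j}$. It follows that $c_j\ge0$. Since $\xi_j\ge0$ on $P$ and $\xi_j(\hat x)=0$, we have $-\nabla\xi_j\in\mathcal N_P(\hat x)$. The normal cone absorbs the change, and (4.8) continues to hold. □

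**Lemma 4.5.** *For each $m\in\{0,\dots,M-1\}$, there is $y^m\in C$ with $t_{jm}(y^m)=1$ and $t_{jl}(y^m)=0$ for all $j\le M$ and $l\ne m$. In particular, the final problem satisfies (1.1).*

*Proof.* Take $y^m$ in the span of the chosen vectors, with the stated values of $t_{jl}$, with $\zeta=0$ and $w_\emptyset=1$, with $\tilde w_\sigma=0$ for $\sigma\ne\emptyset$, and with all lines at rest. Then $y^m\in P$. All of $\mu_{jj}$, $h_j$, and $G_{jr}$ vanish there, and $p'_j=t_{jj}=t_{j+1,j}$. Thus every term of (4.6) vanishes, and $y^m$ is a common fixed point.

It remains to bound its norm. The number $\xi_j(y^m)$ is one if $m\in W_j$, which happens for $L$ indices $j$, and zero otherwise. The $t$-coordinates contribute $(M+1)/(4N^2)\le1/8$ to $\|y^m\|^2$. The $w$-coordinates contribute at most $(1+kL)N^{-6}\le1/16$.

Let $\mathcal K_m$ be the set of channels with nonzero input at $y^m$. It has at most $kL+2\le3\ell^2$ elements. The input is $1$ for clock $m$, $m_r$ for a word of length $r<k$ in $\mathcal K_m$, and $2m_k$ for a word of length $k$ in $\mathcal K_m$. By (4.4), $\kappa_cp_c^2B_c\le4\rho B$ in each case. By the Cauchy–Schwarz inequality and Lemma 4.3, all lines together contribute

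$$\sum_s4\lambda_s\langle d_0,e_s\rangle^2\le\frac4a|\mathcal K_m|\sum_{c\in\mathcal K_m}\kappa_cp_c^2\,U(c)\le\frac{288\,\ell^4\rho B}a<\frac12.$$

Hence $\|y^m\|<1$. □

### 4.4. The output is not a solution

*Proof of Theorem 4.1.* By Lemma 4.4, the output $x$ obtained in Section 4.3 is the output of the method on the final problem. By construction, $t_{jl}(x)=0$ for $j>J$. Suppose that $x\in\mathbb B$ and $\|x-T_ix\|\le\varepsilon$ for all $i$. We shall find $y\in C$ with $\langle Ay,x-y\rangle>\delta$.

For $i\le n$, put $x^i=T_ix\in P$. The residual of $T_N$ gives $|\zeta(x)|\le\varepsilon$, so $\zeta(x^i)\le2\varepsilon$. The functionals $\xi_j$, $g_{jr}$, and $\sum_lt_{Ml}$ have norms at most $N^{k+5}$. Between any two of the points $x,x^1,\dots,x^n$, their values therefore differ by at most $2N^{k+5}\varepsilon\le\eta$.

We have $x-x^i\in F_ix^i+\mathcal N_P(x^i)$. Every normal vector to $P$ has nonpositive inner product with $\nabla\zeta$. Taking the inner product with $-\nabla\zeta$ gives

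$$\varepsilon\ge\Big(\sqrt\rho\max_j\mu_{jj}-\zeta\Big)_++\frac{\rho\eta}\varepsilon\sum_{(j,r)\in I_i}\xi_j\varphi'(G_{jr})\qquad\text{at }x^i. \tag{4.10}$$

We claim that, at $x^1$,

$$\max_j\mu_{jj}\le\tfrac18,\qquad\sum_l\mu_{Ml}\le\eta,\qquad\min\{\xi_j,h_j\}\le\gamma\quad(1\le j<M). \tag{4.11}$$

The first inequality follows from (4.10), because $3\varepsilon/\sqrt\rho<1/8$. The second, and the third for $j>J$, hold because $t_{jl}(x)=0$ for $j>J$.

Let $j\le J$, and suppose that $\xi_j(x^1)>\gamma$ and $h_j(x^1)>\gamma$. By (4.5), $g_{jr}(x^1)>\gamma/(k+1)\ge4\eta$ for some $r$. Choose $i$ with $(j,r)\in I_i$. At $x^i$ we have $\xi_j\ge\gamma/2$ and $G_{jr}\ge3\eta-2\eta=\eta$. Then (4.10) gives $\varepsilon\ge\rho\eta\gamma/(2\varepsilon)=2\varepsilon$, which is false. This proves (4.11).

From now on, $\mu$ is the measure at $x^1$. We choose dyadic intervals

$$\{0,\dots,M-1\}=V_0\supset V_1\supset\dots\supset V_L=\{m\}$$

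as follows. If $V_{d-1}=W_j$, then $V_d$ is its left half when $\xi_j\le\gamma$, and its right half otherwise. Let $V_d'$ be the other half. By (4.11),

$$\mu(V'_d\times V_{d-1})\le\gamma. \tag{4.12}$$

Put $\omega_d=\mu(V_d\times V_d)$. Then $\omega_0\ge1-\eta$ and $\omega_L\le1/8$. By (4.12),

$$\sum_{j,l}\mu_{jl}\phi_j(m)=\sum_{d=1}^L\mu(V_d\times V_0)\ge\sum_{d=1}^L(\omega_{d-1}-\gamma).$$

Every dyadic interval of the same length as $V_d$, other than $V_d$, lies in one of $V'_1,\dots,V'_d$. So (4.12) also gives

$$\sum_{j,l}\mu_{jl}\phi_j(l)\le\sum_{d=1}^L(\omega_d+d\gamma).$$

Summation by parts in (4.9) now yields

$$\langle Sy^m,x^1\rangle=\sum_{j,l}\mu_{jl}\big(\phi_j(m)-\phi_j(l)\big)\ge\omega_0-\omega_L-2\ell^2\gamma\ge\frac58.$$

Since $\|S\|\varepsilon\le1/8$, we get $\langle Sy^m,x\rangle\ge1/2$. As $S$ is skew and $x,y^m\in\mathbb B$,

$$\langle Ax,x-y^m\rangle\ge\langle Ay^m,x-y^m\rangle=N^{-15}\big(8\langle Sy^m,x\rangle+\langle y^m,x-y^m\rangle\big)\ge2N^{-15}>\delta.$$

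By Lemma 4.5, $y^m\in C$. This completes the proof. □

**Corollary 4.6.** *If $\dim H=\infty$, $N\ge2$, and (1.5) holds, then (1.6) holds. The same bounds hold when the class of problems is restricted to linear $1$-inverse-strongly monotone operators $A$.*

*Proof.* Take $k=\max\{1,\lceil\log_2\ell\rceil\}$ in Theorem 4.1. Then $k\le\ell$ and $N^{2^{-k}}\le2$, which gives the lower bound. The upper bound follows from Theorem 3.3, because $a\ge\sqrt N\varepsilon$ implies $N^{3/2}/\varepsilon\le aN/\varepsilon^2$. □

*Remark 4.7.* The sections of the lines are chosen after the queries are seen, and the skew part of $A$ is essential to the proof. Theorem 4.1 therefore makes no assertion about randomized methods or about the subclass of gradient operators. We have not optimized the constants or the thresholds in (1.5), and we do not determine the dependence on $N$ outside that range.
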